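# Remote Estimation Games with Many Players: Worst-Case Equilibria under Poisson Sampling and a Square-Root Threshold for the Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the remote estimation game of Dokme, Velicheti, Bastopcu and Başar, two players track each other's random walks, and taking a sample exposes the sampler. We study $n$ players in continuous time. Each player chooses the Poisson rate at which it samples every other player, and a sample makes its two ends share what they know. We assume that tracking outweighs privacy for every pair, and that the net error weights and the link-dependent sampling costs each vary by at most a fixed factor $\kappa>1$. We characterize all equilibria in these policies and determine their worst-case inefficiency up to polylogarithmic factors. Suppose that one player, who knows the parameters only up to the factor $\kappa$, commits to a total normalized rate of at most $R$, where $1\le R\le\sqrt n$. The best price of anarchy that it can guarantee is
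$$2^{\sqrt{\log_2(n/R^2)}+O(\log\log n)}.$$
Without a leader, the same formula holds with $R=1$. Uniform sampling at total rate $\sqrt n$ makes every equilibrium of the followers optimal up to a constant factor.

## 1. Introduction

The components of a large cyber-physical system often monitor one another without a common operator. Queries are costly, and a component that queries another also exposes its own data. Every sample therefore informs someone who did not pay for it. Dokme et al. (2024) modeled this for two players with random walk states and found the Stackelberg equilibrium in stationary probabilistic policies. In their game, a committed leader can often make the follower do the sampling.

With more players, leaked information is passed on, and the sampling decisions create a network. Two questions then arise. How inaccurate can selfish monitoring become? How much must a single leader sample to prevent this?

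Freshness in such networks is measured by the age of information (Kaul et al., 2012). Yates (2021) analyzed it for gossip at given rates, and Maranzatto and Michelen (2024) identified it with a first passage time. Strategic models of gossip include the rank-based reward game of Aldous (2010), the subscription game of Kaswan et al. (2024), and the persuasion game of Tekez et al. (2026). To our knowledge, no earlier work bounds the age over all equilibria when the players choose every pairwise rate.

We answer both questions for stationary Poisson policies, when the net error weights are positive and the weights and costs are each comparable within a fixed factor $\kappa>1$. Up to polylogarithmic factors, the worst-case price of anarchy is $2^{\sqrt{\log_2 n}}$. A leader who spreads a total rate $R\in[1,\sqrt n]$ uniformly replaces $n$ by $n/R^2$ in this expression. To the same precision, no commitment made without knowing the exact link costs does better. At $R=\sqrt n$ the price of anarchy is bounded, although the leader contacts each player only about once in $\sqrt n$ time units.

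The closest mathematical work concerns the deterministic network creation game of Fabrikant et al. (2003). Demaine et al. (2012) proved an upper bound of $2^{O(\sqrt{\log n})}$ for that game. Alon et al. (2013) related equilibria to distance-uniform graphs, and Lavrov et al. (2017) constructed such graphs with large diameter. Schlegel (2026) used these graphs, with subdividing players who buy both incident links, to prove a lower bound of $2^{\sqrt{\log_2 n}-O(\log\log n)}$ for the max-distance game. A recent preprint (arXiv:2612.27395) shows that the sum game also has unbounded price of anarchy. We borrow multiscale counting, distance uniformity and subdivision from this literature. Using a leader to improve equilibria is familiar from congestion games (Roughgarden, 2004).

The deterministic bounds do not apply here. Our distances are random, and equilibrium constrains them only in expectation, while the players on a shortest path are atypical. We show that the equilibrium conditions themselves force concentration, simultaneously for all players. The matching lower bound requires a new graph, whose distances are uniform in mean square.

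Section 2 gives the model and Section 3 analyzes the errors. Section 4 characterizes the equilibria and proves the main result, Theorem 10. Section 5 evaluates two explicit equilibria, and Section 6 concludes.

## 2. System Model

There are $n\ge2$ players $P_1,\dots,P_n$ with independent states. The state $x_i(t)$ starts at $0$ and jumps by $+1$ and by $-1$, each at rate $\alpha_i>0$. Every player keeps a table of the most recent time-stamped value that it has seen of each state. Its own entry is always current.

Player $P_i$ samples $P_j$ according to an independent Poisson process of rate $p_{ij}\ge0$ and pays $c_{ij}$ per sample. The sample gives $P_i$ the table of $P_j$ and leaks the table of $P_i$ to $P_j$. A policy is a vector $p_i=(p_{ij})_{j\ne i}$, with total rate $|p_i|=\sum_jp_{ij}$.

The entry $\hat x_{j|i}(t)$ for $x_j$ in the table of $P_i$ is its minimum mean square estimate. With privacy weight $\alpha\ge0$, player $P_i$ minimizes
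$$J_i(p)=\lim_{t\to\infty}\frac1{nt}\int_0^t\sum_{j\ne i}\mathbb E\big[(x_j-\hat x_{j|i})^2-\alpha(x_i-\hat x_{i|j})^2\big]\,ds+\sum_{j\ne i}c_{ij}p_{ij}.$$

Define the net weights $w_{ij}=2(\alpha_j-\alpha\alpha_i)$. For $n=2$, the ratios $w_{ij}/c_{ij}$ are the parameters $K_1,K_2$ of Dokme et al. (2024). We assume that $w_{ij}\in[w,\kappa w]$ and $c_{ij}\in[c,\kappa c]$ for some $w,c>0$. By (1) below, we may measure rates in units of $\sqrt{w/c}$ and costs in units of $\sqrt{wc}$. We therefore work with the class
$$\mathcal G_n(\kappa)=\{\text{games with } w_{ij},c_{ij}\in[1,\kappa]\text{ for all }i\ne j\}.$$

Throughout, $\log$ has base 2. The letter $C$ denotes positive constants that depend only on $\kappa$ and may change between occurrences. "Large" means large in terms of $\kappa$.

## 3. Average Estimation Error Analysis

Put $\lambda_{uv}=p_{uv}+p_{vu}$, and call $p$ *connected* if the links with $\lambda_{uv}>0$ connect all players. Give each link an independent exponential length $X_{uv}$ of rate $\lambda_{uv}$, and let $T_{uv}$ be the shortest-path distance.

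The ball $S_t=\{z:T_{vz}\le t\}$ is a Markov chain that adds $z\notin S$ at rate $\lambda_{Sz}=\sum_{u\in S}\lambda_{uz}$. Following the exchanges backward in time from $P_v$ gives the same chain. Hence the age of $\hat x_{j|v}(t)$ has the law of $\min\{T_{vj},t\}$, as in Maranzatto and Michelen (2024). An estimate of $x_j$ with age $\Delta$ has mean square error $2\alpha_j\Delta$. Since $T$ is symmetric,
$$J_i(p)=\frac1n\sum_{j\ne i}w_{ij}\,\mathbb ET_{ij}+\sum_{j\ne i}c_{ij}p_{ij}.\tag{1}$$
All costs are infinite if $p$ is not connected. For connected $p$, define
$$Q_{uv}=\frac1{2n}\sum_{j\ne u}w_{uj}\,\mathbb E\big[(T_{uj}-T_{vj})_+^2\big].$$

**Lemma 1.** *The cost $J_u$ is convex in $p_u$. At a connected $p$, its derivative toward any policy $q_u$ is $\sum_v(c_{uv}-Q_{uv})(q_{uv}-p_{uv})$. Moreover, for $j\ne u$, the sum $\sum_v\lambda_{uv}(T_{uj}-T_{vj})_+$ is exponential with mean 1.*

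**Proof.** Let $T'_v$ be the distance from $v$ to $j$ after deleting $u$, and put $F(t)=\sum_{v\ne u}\lambda_{uv}(t-T'_v)_+$. Since $T_{uj}=\min_v(X_{uv}+T'_v)$,
$$\mathbb P(T_{uj}>t\mid T')=e^{-F(t)}.$$
Thus $\mathbb ET_{uj}=\mathbb E\int_0^\infty e^{-F(t)}dt$ is convex in $p_u$. If $p$ is connected, $F(T_{uj})$ is exponential with mean 1, and
$$\frac{\partial\,\mathbb ET_{uj}}{\partial p_{uv}}=-\mathbb E\int_0^{T_{uj}}(t-T'_v)_+\,dt=-\tfrac12\mathbb E(T_{uj}-T'_v)_+^2.$$
Differentiation along the first half of the segment toward $q_u$ is dominated by a multiple of $te^{-F(t)/2}$. This is integrable because halving rates preserves connectivity.

Finally, $(T_{uj}-T'_v)_+=(T_{uj}-T_{vj})_+$. Indeed, if $T_{vj}<T_{uj}$, a shortest path from $v$ to $j$ avoids $u$. Otherwise both sides vanish. ∎

Let $U,U',V$ be independent uniformly chosen players, independent of the lengths, and let $\|\cdot\|$ be the $L^2$ norm. Put
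$$D=\mathbb ET_{VU},\qquad \sigma=\max_v\|T_{vU}-D\|,\qquad b=\sqrt{2\kappa}+\sqrt2.$$
Call a connected profile *balanced* if
$$\|(T_{uU}-T_{vU})_+\|\le b\quad\text{for all }u,v.\tag{2}$$
The term $U=v$ in (2) shows that $D\le b\sqrt n$.

We study balanced profiles through the martingale of the growing ball. Such martingales were used for passage times by Aldous (2016). Bounding the effect of a newly reached vertex by a worst-case one-vertex quantity parallels Vanneuville (2023).

Fix $v$ and a nonincreasing Lipschitz function $\varphi$. Let $\mathcal F_t$ be the history of the ball around $v$. Let $\tilde T$ be an independent copy of $T$, and write $\tilde T_{Sj}=\min_{u\in S}\tilde T_{uj}$. By the Markov property,
$$M_t:=\mathbb E[\varphi(T_{vU})\mid\mathcal F_t]=\frac1n\sum_{j\in S_t}\varphi(T_{vj})+\frac1n\sum_{j\notin S_t}\tilde{\mathbb E}\,\varphi(t+\tilde T_{S_tj}).$$
After a finite time, this martingale equals $M_\infty=\frac1n\sum_j\varphi(T_{vj})$. In state $S$ it decreases at speed $a_t$, and it jumps by $\delta_t(z)$ when $z$ is added, where
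$$a_t=\frac1n\sum_{j\notin S}\tilde{\mathbb E}\,|\varphi'(t+\tilde T_{Sj})|,\qquad \delta_t(z)=\frac1n\sum_{j\notin S}\tilde{\mathbb E}\big[\varphi(t+\tilde T_{zj})-\varphi(t+\tilde T_{Sj})\big]_+.\tag{3}$$
The drift compensates the jumps, so $\sum_z\lambda_{Sz}\delta_t(z)=a_t$. With $\delta_t=\max_z\delta_t(z)$, the predictable quadratic variation therefore satisfies
$$\langle M\rangle_t\le\int_0^ta_s\delta_s\,ds.\tag{4}$$

We also use Bernstein's inequality for martingales (van de Geer, 1995, Lemma 2.1). If all jumps have absolute value at most $\delta$, then
$$\mathbb P\big(M_t-M_0\ge y\text{ and }\langle M\rangle_t\le W\text{ for some }t\big)\le\exp\Big(-\frac{y^2}{2(W+\delta y)}\Big).\tag{5}$$

**Lemma 2.** *If $p$ is balanced and $D\ge2$, then $\sigma\le C\log D$.*

**Proof.** Let $A_v=\frac1n\sum_jT_{vj}$. By (2) and the symmetry of $T$, consecutive terms of
$$T_{vU},\quad T_{VU},\quad T_{VU'},\quad T_{vU'}$$
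differ by at most $2b$ in norm. Averaging over $U'$ gives $\|T_{vU}-A_v\|\le6b$. Also $|\mathbb EA_v-D|\le2b$. Hence
$$\sigma\le8b+\max_v\sqrt{\operatorname{Var}A_v}.$$

Take $\varphi(x)=-x$, so that $M_\infty=-A_v$ and $a_t=1-|S_t|/n$. A term of $\delta_t(z)$ is nonzero only if $\tilde T_{zj}<\tilde T_{S_tj}$. This requires $\tilde T_{zj}<D-t/2$ or $t+\tilde T_{S_tj}>D+t/2$. Since $\tilde T_{S_tj}\le\tilde T_{vj}$, the Cauchy–Schwarz inequality and (2) give $\delta_t\le b$ and
$$\delta_t\le b\Big(\frac{4\sigma^2}{t^2}+\mathbb P(T_{vU}>D+t/2\mid\mathcal F_t)\Big)^{1/2}.$$
By Jensen's and Chebyshev's inequalities, $\mathbb E\delta_t\le3b\sigma/t$. Splitting (4) at $1$ and $2D$ yields
$$\operatorname{Var}A_v\le b+3b\sigma\ln(2D)+b\,\mathbb E(T_{vU}-2D)_+\le b+b\sigma\big(1+3\ln(2D)\big).$$
Since $\sigma$ is finite, the claim follows. ∎

**Lemma 3.** *Let $p$ be balanced, $D\ge2$, $n$ large, and $L=\lceil(\ln n)^3\rceil$. For every $v$ and $d>0$, each of the following holds with probability at least $1-n^{-3}$:*
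$$\#\{j:T_{vj}\le D-d\}\le nL^2/d^2,\tag{6}$$
$$\#\{j:T_{vj}>D+L\}\le n/10.\tag{7}$$

**Proof.** We have $D\le n$ and $\sigma\le C\ln n$. For (6), we may assume $d\le D$. Take
$$\varphi(x)=\min\{1,e^{\theta(D-d-x)}\},\qquad\theta=4(\ln n)/d.$$
Then $a_t\le\theta M_t$. For every $z$, splitting according to whether $D-T_{zU}\ge(d+t)/2$ gives
$$\mathbb E\varphi(t+T_{zU})\le\frac{4\sigma^2}{(d+t)^2}+n^{-2(1+t/d)}\le\frac{\gamma}{(d+t)^2},\qquad\gamma=4\sigma^2+1.$$
Thus $M_0\le\gamma/d^2$ and $\delta_t\le\gamma/(d+t)^2$.

If (6) fails, $M$ reaches the level $y=L^2/d^2\ge2M_0$. When it first does so, (4) gives $\langle M\rangle\le\theta y\gamma/d$. By (5), this has probability at most $\exp(-L^2/(36\gamma\ln n))\le n^{-3}$.

For (7), take $\varphi(x)=-\min\{(x-D)_+,L\}$. Then $M_0\ge-\sigma$, $a_t\le1$ and $\delta_t\le b$. Each bracket in (3) is at most $L$, and it vanishes unless $t+\tilde T_{zj}<D+L$. So $\delta_t\le L\sigma^2/(t-L)^2$ for $t\ge2L$, and
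$$\langle M\rangle_\infty\le2bL+\sigma^2\le CL.$$
If (7) fails, then $M_0-M_\infty\ge L/20$. Applying (5) to $-M$ bounds the probability by $e^{-L/C}\le n^{-3}$. ∎

We will need to stop a shortest path near a prescribed distance, which a long link could prevent. Say that $j$ is *$(s,y)$-approachable* from $v$ if some player $z$, called a witness, satisfies
$$T_{vz}\le s+y,\qquad T_{zj}\le D-s+y.$$

**Lemma 4.** *Let $p$ be connected, and fix $v$, $s\in[0,D]$ and $y>0$. There is an array $T^*$, coupled with $T$ and with the same law, such that every $j$ that is not $(s,y)$-approachable from $v$ satisfies*
$$T_{vj}>D+y/2\quad\text{or}\quad T^*_{vj}\le D-y/2.$$

**Proof.** Condition on the ball $S=S_s$ and the lengths inside it. For $u\in S$ and $z\notin S$, the residuals $\rho_{uz}=T_{vu}+X_{uz}-s$ are independent exponentials with rates $\lambda_{uz}$. They are also independent of the lengths outside $S$. Replace each residual $\rho$ by $\rho-y$ if $\rho>y$, and by a fresh exponential of the same rate otherwise. Memorylessness shows that the law is unchanged. Let $T^*$ be the resulting distances.

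Suppose $T_{vj}\le D+y/2$. If $j\in S$, then $j$ is its own witness. Otherwise a shortest path from $v$ to $j$ crosses the boundary of $S$ exactly once, through a link $uz$. If $\rho_{uz}\le y$, then $z$ is a witness. If $\rho_{uz}>y$, the replacement shortens this path by $y$, so $T^*_{vj}\le D-y/2$. ∎

## 4. Equilibrium Characterization

Let $\bar J=\frac1n\sum_iJ_i$ and $\mathrm{OPT}=\inf_p\bar J(p)$.

**Definition 5.** A profile is a *Nash equilibrium* (NE) if each $p_u$ minimizes $J_u$ given the other policies. It is a *response* to the commitment $p_1$ of the leader $P_1$ if this holds for every follower $u\ne1$. The prices of anarchy without and with a leader are
$$\mathrm{PoA}(n)=\sup_{\mathcal G_n(\kappa)}\ \sup_{\text{NE }p}\frac{\bar J(p)}{\mathrm{OPT}},\qquad \mathrm{PoA}(n,R)=\inf_{|p_1|\le R}\ \sup_{\mathcal G_n(\kappa)}\ \sup_{\text{responses }p}\frac{\bar J(p)}{\mathrm{OPT}}.$$

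Thus the leader knows only the class of the game, and its guarantee must hold for every response.

**Theorem 6.** *Every game in $\mathcal G_n(\kappa)$ has an NE, and it has a response to every commitment. A profile is an NE (respectively, a response) if and only if it is connected and, for every $u$ (respectively, every $u\ne1$) and every $v\ne u$,*
$$Q_{uv}\le c_{uv},\quad\text{with equality if }p_{uv}>0.\tag{8}$$

**Proof.** A player who samples everyone at rate 1 has cost at most $\kappa n$. Equilibria are therefore connected, and Lemma 1 gives (8).

For existence, add $\varepsilon>0$ to every $\lambda_{uv}$, and restrict the rates of the optimizing players to $[0,2\kappa]$. The strategy sets are compact and convex, and each cost is continuous and convex in the player's own policy. Such a game has an equilibrium (Rosen, 1965). Since $T_{uj}-T_{vj}\le X_{uv}$, we have $Q_{uv}\le\kappa/\lambda_{uv}^2$. The upper limit $2\kappa$ is therefore not attained, and (8) holds.

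Let $\varepsilon\to0$ along a convergent subsequence, writing $X_{uv}=\xi_{uv}/\lambda_{uv}$ with fixed unit exponentials $\xi_{uv}$. The cost bound $\kappa n$ and Fatou's lemma show that the limit is connected. Distances are bounded by the length of a spanning tree of the limit, so (8) passes to the limit by dominated convergence. ∎

We next relate the social cost to $D$. With $\lambda_i=\sum_j\lambda_{ij}$, we have $\mathbb ET_{ij}\ge1/\lambda_i$ for $j\ne i$. Hence $\bar J\ge\frac1{2n}\sum_i(\lambda_i^{-1}+\lambda_i)\ge1$. Together with the cost of a star with unit rates, this gives
$$1\le\mathrm{OPT}\le3\kappa.\tag{9}$$
Halving one player's rates at most doubles all expected distances. An optimizing player therefore spends at most twice its error term in (1). In any NE or response,
$$\bar J\le3\kappa D+\kappa|p_1|/n,\tag{10}$$
and the last term can be omitted for an NE.

For $1\le R\le\sqrt n$, write $\Lambda=\sqrt{\log(n/R^2)}$. The next three lemmas give the upper bound, the extremal graph, and the equilibrium built on that graph.

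**Lemma 7.** *Let $p$ be a response to the uniform commitment $p_{1v}=R/(n-1)$, where $1\le R\le\sqrt n$. Then $D\le C\sqrt n/R$, and for large $n$,*
$$D\le C(\log n)^{7/2}\,2^{\Lambda}.\tag{11}$$
*Every NE satisfies (11) with $R=1$.*

**Proof.** *Step 1: balance.* For an optimizing player $u$, condition (8) gives (2) with the constant $\sqrt{2\kappa}$. For the leader, let $A_j$ be the average of $T_{zj}$ over $z\ne1$. Convexity gives
$$R\,(T_{1j}-A_j)_+\le\sum_z\lambda_{1z}(T_{1j}-T_{zj})_+.\tag{12}$$
By Lemma 1, the right side has norm at most $\sqrt2$. Also $\|(A_U-T_{vU})_+\|\le\sqrt{2\kappa}$, by averaging over the followers. Thus $p$ is balanced. We may assume that $D$ exceeds any fixed constant.

*Step 2: the leader makes balls small.* Let $y\ge20\sigma$. Put $N=8n/(Ry)$ for a response, and $N=n$ for an NE. Call $j$ *sparse* if
$$\#\{z:T_{zj}\le D-y\}\le N.$$
In an NE, all players are sparse. In a response, if $j$ is not sparse and $T_{1j}\ge D-y/2$, then the right side of (12) exceeds 4. In both cases,
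$$\mathbb P(U\text{ is not sparse})\le4\sigma^2/y^2+e^{-4}\le0.03.\tag{13}$$

Call a triple $(i,z,j)$ *admissible* if $i$ and $j$ are sparse, $T_{zi}\le(D-y)/2$, and $T_{zj}\le D-y$. There are at most $nN$ choices of $(z,j)$. Given $z$, all choices of $i$ lie within $D-y$ of any one of them, so there are at most $N$. Every realization therefore has at most $nN^2$ admissible triples.

*Step 3: one scale.* Consider a response, and take $y=D/8$ and $s=D/4$. Lemma 2 gives $y\ge20\sigma$ when $D$ is large. By Lemma 4 and Chebyshev's inequality, $U$ is $(s,y)$-approachable from $V$ with probability at least $0.98$. If both players are also sparse, a witness $z$ makes $(V,z,U)$ admissible. By (13),
$$0.9\,n^2\le nN^2=n\big(64n/(RD)\big)^2.$$
This proves $D\le C\sqrt n/R$.

*Step 4: many scales.* Now take $y=8L$, which is at least $20\sigma$ for large $n$. Apply Lemmas 3 and 4 with a union bound over all players and all integers $d,s\le D\le b\sqrt n$. Apply Markov's inequality to (13). We obtain a realization in which:

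- (6) holds for every $v$ and every positive integer $d$;
- for every $v$ and every integer $s\in[0,D]$, at least $3n/4$ players are $(s,y)$-approachable from $v$, since $1/10+1/16<1/4$;
- at least $3n/4$ players are sparse.

Let $k=\lceil\Lambda\rceil+3$, and suppose that $k2^{k+1}y\le D/4$. Put $s_m=m2^my$. Start from a sparse player $i=z_{k+1}$. For $m=k,\dots,1$, choose a sparse $j_m$ that is $(s_m,y)$-approachable from $z_{m+1}$, and let $z_m$ be a witness. This produces at least $(n/2)^{k+1}$ distinct tuples $(i,j_1,\dots,j_k)$.

The endpoint $z=z_1$ satisfies $T_{zi}\le\sum_m(s_m+y)\le D/4$, and
$$T_{zj_m}\le D-s_m+y+\sum_{l<m}(s_l+y)=D-(2^{m+1}-m-2)y\le D-2^{m-1}y.$$
So $(i,z,j_1)$ is admissible. Given $z$, inequality (6) leaves at most $n4^{-(m-1)}$ choices for $j_m$. Therefore
$$(n/2)^{k+1}\le nN^2\prod_{m=2}^kn\,4^{-(m-1)}.$$
Since $N\le n/R$, this implies $(k-1)^2\le\Lambda^2+2$, contrary to the choice of $k$. Hence $D<k2^{k+3}y$, which gives (11). ∎

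**Lemma 8.** *Let $k\ge6$ and $B\ge1$ be integers, and put $h=2^k$. There is a connected graph $H$ with at most $B\,2^{k^2+O(k\log k)}$ edges and a set $\Sigma$ of $B4^{k-1}$ vertices, called terminals, such that:*

1. *$d_H(x,s)\le h$ for every vertex $x$ and terminal $s$, with equality if $x$ is another terminal;*
2. *$|\Sigma|^{-1}\sum_{s\in\Sigma}(h-d_H(x,s))^2\le6k$ for every vertex $x$.*

**Proof.** *Construction.* Take a rooted tree of depth $h$. Vertices at depths $1,2,4,\dots,h/4$ have four children. Those at depth $h/2$ have $B$ children, and all other internal vertices have one. For $1\le d\le h/2$, there are between $d^2$ and $4d^2$ vertices at depth $d$. Distinct leaves are at distance at least $h$.

A *run* is a sequence of consecutive phases in integer time. A phase releases a new token at the root and moves it toward a chosen leaf for $\ell$ steps, where $1\le\ell\le h$. From the end $t_*$ of its phase, the token returns to the root at unit speed, apart from the pauses defined next. It disappears on arrival.

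If $\ell>3h/4$, there are no pauses. Otherwise, let $\lceil x\rceil_m$ be the least multiple of $2^m$ that is at least $x$, and set
$$e=t_*+\ell,\qquad t_m=\lceil t_*\rceil_m+k2^{m+1}\quad(m\ge0).$$
The token pauses during $[t_m,t_m+2^m]$ exactly when $\lceil e\rceil_{m+1}\ne\lceil e\rceil_m$. These intervals are disjoint. The pauses synchronize the depths of the tokens, which keeps the graph small.

The *configuration* at a given time is the set consisting of the root and the positions of all tokens. The vertices of $H$ are the configurations that occur in runs. Edges join distinct consecutive configurations. Each leaf $s$ gives the terminal $\{\text{root},s\}$.

*Returning tokens.* Consider a token that is present at a time $t>t_*$. Its *age* is $\tau=t-t_*$. Its *level* is the largest $m$ with $t_m\le t$, or $0$ if there is none. It has paused for at most $\tau/k$ time units, so its depth $d$ and age satisfy
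$$0<d\le\ell-(1-1/k)\tau,\qquad \tau<5k2^m,\qquad\tau<h.\tag{14}$$
The second bound follows from $t<t_{m+1}$. The third follows from the first when $\ell\le3h/4$, and from the absence of pauses otherwise.

Suppose $\ell\le3h/4$ and $m\ge1$. The pauses below level $m$ total $\lceil e\rceil_m-e$. So $d=\lceil e\rceil_m-t_m$ during a pause of level $m$, and $d=\lceil e\rceil_{m+1}-t$ otherwise. Including the trivial case $m=0$, we have
$$d\equiv0\ \text{ or }\ d\equiv-t\pmod{2^m}\qquad\text{if }\ell\le3h/4.\tag{15}$$

Number the returning tokens $1,\dots,r$, starting with the oldest. Their levels $m_i$ are nonincreasing and at most $k$. Phases do not overlap, so $\ell_i\le\tau_{i-1}-\tau_i$. By (14), $\tau_{i-1}\ge(2-1/k)\tau_i$. Bernoulli's inequality gives $(2-1/k)^i\ge2^{i-2}$ for $i\le3k/2$. It follows that
$$r\le k+2,\qquad d_i\le\tau_{i-1}<2^{k+4-i}\quad(i\ge2).$$
For $i\ge3$ we also have $\ell_i\le\tau_2<3h/4$, so (15) applies.

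*Distances.* From any configuration, end the current phase and start a phase of length $h$ toward $s$. By (14), all older tokens are gone when it ends. Thus $d_H(x,s)\le h$.

Conversely, the tree distance from the set $x$ to the leaf $s$ changes by at most one along an edge of $H$. It is therefore a lower bound on $d_H(x,s)$. This proves property 1.

A token at depth $d\ge1$ is at distance at least $h-d$ from every leaf. It is closer than $h$ only to leaves below its ancestor at depth $\lceil d/2\rceil$, and these form a fraction at most $4/d^2$. Each of the at most $k+3$ tokens thus contributes at most 4 to the average in property 2. Finally, $4(k+3)\le6k$.

*Size.* First let $B=1$. There are $2^{O(k\log k)}$ ways to specify $r$, the levels, $t\bmod2^k$, and the positions of the advancing token and of tokens 1 and 2. For $i\ge3$, relations (14) and (15) then leave at most $10k\,2^{m_{i-1}-m_i}$ values for $d_i$. The product of these numbers telescopes to $2^{O(k\log k)}$. Given the depths, the remaining positions can be chosen in at most
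$$\prod_{i=3}^r4d_i^2\le\prod_{i=3}^{k+2}4^{k+5-i}=2^{k^2+O(k)}$$
ways. Every neighbor of a configuration is a subset of its closed neighborhood in the tree, which has $O(k)$ vertices. So degrees in $H$ are $2^{O(k)}$, and the edge bound follows.

Now let $B$ be arbitrary. If a token is deeper than $h/2$ at time $t$ or $t+1$, every older token has age at least $h/2$ at time $t$. Each older token then has depth at most $h/2$ at both times, by (14) or the absence of pauses. An edge of $H$ therefore involves at most one token deeper than $h/2$. It is determined by an edge for $B=1$ and one of $B$ branch labels. ∎

**Lemma 9.** *Let $\kappa>1$. There are constants $C$ and $k_0$ with the following property. Suppose that $R\ge1$, that $k\ge k_0$ is an integer, and that*
$$n\ge R^2\,2^{k^2+Ck\log k}(\log n)^3.\tag{16}$$
*For every commitment with $|p_1|\le R$, some game in $\mathcal G_n(\kappa)$ has a response in which every player's cost is at least $2^k/(Ck)$. If $p_1=0$, this response is an NE.*

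**Proof.** *The network.* Take $H$ from Lemma 8 with $h=2^k$ and $B=\lceil Rh^6\rceil$. We first realize its edges with nearly deterministic lengths.

A *bundle* consists of two *hubs* and $\nu$ *relays*. Each relay samples both hubs at rate $1/2$. The crossing time $W$ of a bundle satisfies
$$\mathbb P(W>y)=\big((1+y/2)e^{-y/2}\big)^\nu.$$
For $x\ge0$, we have $\frac14\min\{x,x^2\}\le x-\ln(1+x)\le\frac12x^2$. Hence $\sqrt\nu\,W$ has mean between two positive constants and has an exponential tail, uniformly in $\nu$.

Replace each edge of $H$ by a *chain* of $q=\lceil h^3\ln n\rceil$ bundles in series, with $\nu=(kq)^2$. The mean crossing time $\eta$ of a chain is of order $1/k$. By Bernstein's inequality for sums, the crossing time lies in $[\eta(1-1/h),\eta(1+1/h)]$ except with probability $2e^{-q/(Ch^2)}\le2n^{-h/C}$.

The hubs and relays form the *core*. Its size $n_c$ is at most $R\,2^{k^2+O(k\log k)}(\log n)^3$, so (16) ensures $n\ge n_cRh^6$. All other players are *clients*. Divide them as evenly as possible among the terminals, and let each client $j$ sample its terminal $s(j)$ at rate 1. Followers who are hubs do not sample.

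Make the leader a terminal. Assign the other terminal positions to the followers with the largest $p_{1u}$, and the remaining core positions to those with the smallest. Then $p_{1u}\le R/|\Sigma|\le h^{-6}$ for every nonterminal $u$. The leader's total rate to nonterminal core players is at most $Rn_c/n\le h^{-6}$. We represent its samples by additional parallel links with independent lengths, called *extra links*.

*Distances from hubs.* If $U$ is a client, let $X_U$ be the length of its own link and put $Z=X_U+\eta h$. Otherwise put $Z=0$. Let $\mathcal E$ be the event that:

- every chain has crossing time in the interval above;
- $U$ is a client, $s(U)$ is not the leader, and $X_U\le h$;
- every extra link to a nonterminal core player, to $s(U)$, or to a client of $s(U)$ is longer than $3h$.

Each terminal equals $s(U)$ with probability at most $2/|\Sigma|$. For large $k$,
$$\mathbb P(\mathcal E^c)\le2n^{1-h/C}+\frac{n_c}n+\frac2{|\Sigma|}+e^{-h}+3h\Big(h^{-6}+\frac{2R}{|\Sigma|}\Big)\le Ch^{-5}.$$

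Let $g$ be a hub, and let $\bar g$ be an endpoint of a chain containing it. On $\mathcal E$, property 1 gives $T_{gU}\le Z+3\eta\le3h$. A shortest path from $g$ to $U$ therefore avoids the listed extra links and ends with the link $X_U$.

If this path uses no extra link, it crosses at least $d_H(\bar g,s(U))-1$ whole chains. Otherwise, its last extra link leads to a terminal other than $s(U)$, or to a client of such a terminal. The path must then cross at least $h$ chains. In both cases,
$$|T_{gU}-Z|\le\eta\big(h-d_H(\bar g,s(U))+3\big)\quad\text{on }\mathcal E.$$

Routing through a terminal shows that all distances, and also $Z$, have $L^4$ norm at most $Ch$. Property 2 and Hölder's inequality now give
$$\|T_{gU}-Z\|\le C\eta\sqrt k+Ch\,\mathbb P(\mathcal E^c)^{1/4}\le Ck^{-1/2}.$$

*Equilibrium conditions.* A relay or client $u$ has at most three neighbors, all of them hubs. Put $Y_u=\min_gX_{ug}$, which is exponential with rate $1+p_{1u}$. For hubs, put $Y_u=0$. Unless $U=u$, we have $T_{uU}=\min_g(X_{ug}+T_{gU})$. The exceptional event contributes at most $Ch/\sqrt n$ in norm. Thus, for every player,
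$$\|T_{uU}-Z-Y_u\|\le Ck^{-1/2}.\tag{17}$$

Take all $w_{ij}=\sqrt\kappa$, which identical walks achieve for any $\alpha<1$. By (17), uniformly in $u$ and $v$,
$$Q_{uv}=\tfrac12\sqrt\kappa\;\mathbb E(Y_u-Y_v)_+^2+O(k^{-1/2}).$$
This is at most $\sqrt\kappa+O(k^{-1/2})$. It equals $\sqrt\kappa+O(k^{-1/2})$ when $u$ is a relay or client and $v$ is a hub. For $k\ge k_0$, all $Q_{uv}$ are therefore at most $\kappa$, and $Q_{uv}\ge1$ whenever a follower $u$ samples $v$.

Set $c_{uv}=Q_{uv}$ for those pairs, and $c_{uv}=\kappa$ otherwise. The game belongs to $\mathcal G_n(\kappa)$, and every follower satisfies (8). So does the leader if $p_1=0$. Finally, (17) gives
$$J_u\ge\mathbb EZ-Ck^{-1/2}\ge2^k/(Ck).\qquad∎$$

We can now state the main result.

**Theorem 10.** *Fix $\kappa>1$. For large $n$ and all $1\le R\le\sqrt n$,*
$$(\log n)^{-C}\,2^{\sqrt{\log(n/R^2)}}\ \le\ \mathrm{PoA}(n,R)\ \le\ (\log n)^4\,2^{\sqrt{\log(n/R^2)}}.$$
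*The same bounds with $R=1$ hold for $\mathrm{PoA}(n)$. For $R\ge\sqrt n$, we have $\mathrm{PoA}(n,R)\le C$. The leader achieves its upper bounds by sampling uniformly at total rate $\min\{R,\sqrt n\}$. All the upper bounds also hold for $\kappa=1$.*

**Proof.** The upper bounds follow from (9), (10) and Lemma 7.

For the lower bounds, take $k=\lfloor\Lambda-C'\log\log n\rfloor$ with a sufficiently large constant $C'$. If $k\ge k_0$, then $\Lambda^2\ge k^2+2C'k\log\log n$, which implies (16). Lemma 9 and (9) then give the claim. If $k<k_0$, then $2^\Lambda\le2^{k_0}(\log n)^{C'}$, and the claim follows because a price of anarchy is at least 1. ∎

For $R=n^\beta$ with fixed $0\le\beta<1/2$, the price of anarchy is thus $2^{(1+o(1))\sqrt{(1-2\beta)\log n}}$, which exceeds every power of $\log n$. For $\beta\ge1/2$, it is bounded.

We can also treat a leader who minimizes its own cost, as in the two-player game.

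**Corollary 11.** *Fix $\kappa>1$ and impose no budget. The best cost that the leader can guarantee is*
$$\inf_{p_1}\ \sup_{\mathcal G_n(\kappa)}\ \sup_{\text{responses }p}J_1(p)=2^{\sqrt{\log n}+O(\log\log n)}.$$

**Proof.** Under the uniform commitment with $R=1$, balance gives $J_1\le\kappa(D+b+1)$, and Lemma 7 applies.

For the converse, let $R=2^{\sqrt{\log n}}$. A commitment with $|p_1|>R$ costs more than $R$ in samples alone. For any other commitment, apply Lemma 9 with $k$ chosen as in the last proof, and use $\Lambda\ge\sqrt{\log n}-2$. ∎

## 5. Numerical Results

We evaluate two exact equilibria for identical players, with $w_{ij}=c_{ij}=1$. Put $\rho=(n-1)/n$.

First, let $P_1$ stay silent while everyone else samples it at rate $r$. For distinct $u,v\ne1$,
$$Q_{u1}=\frac{n-1}{nr^2},\qquad Q_{uv}=\frac{n+4}{2nr^2},\qquad Q_{1u}=\frac1{nr^2}.$$
By Theorem 6, this star is an NE when $r=\sqrt\rho$ and $n\ge6$. Its social cost is $3\rho^{3/2}$. It is the analogue of the free-riding outcome of the two-player game.

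Second, let all $p_{uv}=\lambda/2$. A ball grows from $m$ to $m+1$ players in an independent exponential time $G_m$ of rate $\lambda m(n-m)$. Write $\zeta_a=\sum_{i<n}i^{-a}$. By symmetry,
$$n(n-1)Q_{uv}=\frac12\sum_{m,l}\min(m,l)\big(n-\max(m,l)\big)\mathbb E[G_mG_l]=\frac1{\lambda^2}\sum_{1\le m\le l<n}\frac1{(n-m)l}=\frac{\zeta_2}{\lambda^2}.$$
The last equality follows by induction, since the sum increases by $n^{-2}$ when $n$ is replaced by $n+1$. Uniform sampling is therefore an NE when $\lambda^2=\zeta_2/(n(n-1))$. As $D=\zeta_1/(n\lambda)$, its social cost is
$$\sqrt\rho\,\Big(\frac{\zeta_1}{\sqrt{\zeta_2}}+\frac{\sqrt{\zeta_2}}2\Big)\sim\frac{\sqrt6}{\pi}\ln n.$$

| $n$ | Social cost of the star | Social cost of uniform sampling |
|---|---|---|
| $10$ | 2.56 | 2.75 |
| $10^3$ | 3.00 | 6.48 |
| $10^6$ | 3.00 | 11.86 |

The price of anarchy is thus unbounded even with identical costs. By Theorem 10, a uniform leader with total rate $\sqrt n$ makes it bounded in this case as well.

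## 6. Discussion and Conclusion

For Poisson policies with positive, comparable weights and comparable link costs, we determined the worst-case inefficiency of remote estimation games up to polylogarithmic factors, with and without a leader. The budget exponent $1/2$ separates unbounded from bounded inefficiency.

The square root has a simple explanation. A uniform leader learns a value soon after about $n/R$ players have learned it. Followers cannot lag far behind the leader, because they could profitably sample it. A slow equilibrium must therefore keep most values inside groups of about $n/R$ players for a long time. The paths between the players then require at least about $R^2$ intermediaries, which is impossible once $R^2$ is much larger than $n$.

This intervention costs $O(n^{-1/2})$ per player. Corollary 11 shows, however, that a leader who minimizes its own worst-case cost will not pay for it alone.

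The lower bound in Theorem 10 uses link-dependent costs chosen after the commitment, although their ratios may be arbitrarily close to 1. We have not shown that it holds against a leader who knows every cost. For exactly identical players without a leader, our bounds leave a gap between order $\log n$ and $2^{\sqrt{\log n}+O(\log\log n)}$. We have also not treated state-dependent sampling or negative net weights.
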